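\documentclass[letterpaper,10pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Characterization of reachable equilibrium selection rules in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

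\begin{document}
\maketitle

\begin{abstract}
A selection rule names a compact set of acceptable points in each possible set of variational generalized Nash equilibria. Convergent algorithms are known for particular rules, such as minimizing a convex function. In this paper, we determine all the rules for which one exists. We consider Lipschitz monotone games on a compact convex subset of $\R^n$, measured with arbitrarily high but finite precision. An algorithm can approach the acceptable set in every game if and only if the rule contains one that is continuous from above, that is, stable under small enlargements of the equilibrium set. It can converge to an acceptable point if and only if this smaller rule can be taken single-valued. Randomization does not help, and neither do exact evaluations once the game has one additional scalar decision that the rule ignores. For a convex selection function, convergence to a point is possible exactly when the function is constant on no feasible segment above its minimum, and the hybrid steepest descent method then achieves it. Finally, continuity from above also characterizes the rules that can be tracked in games that vary Lipschitz continuously in time, at each instant, as the sampling period vanishes.
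\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, equilibrium selection, hierarchical variational inequalities, fundamental limits
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Motivation}
A monotone game with shared constraints can have a continuum of variational generalized Nash equilibria (v-GNEs), and a system operator is seldom indifferent among them \cite{facchinei10,scutari14}. Benenati, Ananduta and Grammatico \cite{benenati22} showed how the agents can minimize a convex selection function over these equilibria in a single distributed loop, by means of the hybrid steepest descent method (HSDM) \cite{yamada05,ogura03}. They also showed how to track the optimum in a time-varying game, given strong convexity and a uniform quasi-shrinking assumption.

Two questions remain. First, a convex function is only one way to express a preference. An operator may want the equilibrium with the fewest active agents, or one that meets the most service requirements, or one that does not depend on an arbitrary reference point. Which of these requests can be met? Second, the operator wants the decisions to settle. When the optimal equilibrium is not unique, the basic analysis only shows that the distance to the optimal \emph{set} vanishes \cite{yamada05,solodov07}. Convergence of the iterates, or of their averages, is proved under conditions that tie the regularization parameters to the geometry of the lower-level problem \cite{cabot05,attouch10}, and this remains so in the latest work \cite{dvurechensky25,bot26}. Could a better algorithm do without them?

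\subsubsection*{Reachable selection rules}
Both questions are instances of one problem: given a rule that names the acceptable points of each equilibrium set, decide whether some algorithm converges to them in every monotone game. To our knowledge, this problem has not been solved. Besides the sufficient conditions above, there are rates for gap functions \cite{samadi23,dvurechensky25} and several negative results. Zhang et al.\ \cite{zhang24} show that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps, which does not preclude asymptotic convergence. Bolte and Pauwels \cite{bolte22} use nested polygons to build smooth convex functions on which particular methods fail to converge. Closest to our viewpoint, Neumann \cite{neumann15} shows that the fixed-point sets of computable nonexpansive maps are exactly the nonempty closed convex sets that can be effectively approximated from outside, and classifies the problem of finding an arbitrary fixed point.

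\subsubsection*{Contributions}
In the first part of the paper (Section \ref{sec:main}), we solve the problem in finite dimension, for compact-valued rules that depend on the game only through its v-GNE set. A rule can be reached from finite-precision measurements if and only if it contains a rule that is \emph{continuous from above} (Theorem \ref{th:main}). One cutting-plane scheme reaches all such rules. Necessity holds for randomized algorithms with unlimited computing power, already on $C^\infty$ potential games. It extends to exact evaluations if the game has one spare decision variable (Theorem \ref{th:exact}). The proof embeds an approximation-from-outside problem into smooth games. It then adapts the locking-sequence arguments of inductive inference \cite{blum75,fulk90} and the generic-set construction of computability theory \cite{jockusch80}.

In the second part (Sections \ref{sec:convex} and \ref{sec:tracking}), we apply the characterization. For selection by a convex function, or by a maximally monotone operator defined on all of $\R^n$, we give a geometric condition that is necessary and sufficient for convergence to a point (Theorem \ref{th:convex}). When it holds, the HSDM converges, after averaging in the operator case. When it fails, no algorithm converges in every game. For instance, on a full-dimensional feasible set with $n\ge2$, one can always converge to a sparsest equilibrium, but not to one of least $\ell_1$ norm. We then show that the reachable rules are exactly those that can be tracked, pointwise in time, in the limit of fast sampling (Theorem \ref{th:tracking}). All our results concern asymptotic convergence, and we make no claim about rates.

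\subsubsection*{Paper organization}
Section \ref{sec:prelim} introduces rules and continuity from above. Section \ref{sec:main} states the characterization, Section \ref{sec:convex} treats convex and monotone selection criteria, and Section \ref{sec:tracking} treats tracking. Section \ref{sec:example} works out a two-agent example. The proofs are in the appendices.

\section{Mathematical preliminaries}
\label{sec:prelim}

\paragraph*{Notation}
We use the Euclidean norm, its closed unit ball $\B$, and operator norms for derivatives. Throughout, $\Omega\subset\R^n$ is a fixed nonempty compact convex set of diameter $D$, and $\K$ is the family of its nonempty compact convex subsets. For $K_j,K\in\K$, we write $K_j\searrow K$ if $K_j\supseteq K$ for all $j$ and $K_j\to K$ in the Hausdorff metric. The sets $K_j$ need not be nested.

\paragraph*{Monotone operators}
Let $G\colon\R^n\rightrightarrows\R^n$ be maximally monotone with full domain, e.g., a continuous monotone map or the subdifferential of a convex $\phi\colon\R^n\to\R$. Then $G$ is bounded on $\Omega$. For $K\in\K$, let $\Sigma_G(K)$ be the set of $x\in K$ for which some $g\in G(x)$ satisfies $\ip{g}{y-x}\ge0$ for all $y\in K$. This set is nonempty, compact and convex, and Minty's lemma states that
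\begin{equation}
\Sigma_G(K)=\{x\in K\mid \ip{g}{x-y}\le0\ \ \forall y\in K,\ g\in G(y)\}.
\label{eq:minty}
\end{equation}
These facts follow from the maximal monotonicity of the sum of $G$ and the normal cone of $K$ \cite[Chs.~21, 25]{bauschke17}. For $G=\partial\phi$, we have $\Sigma_G(K)=\argmin_K\phi$.

\paragraph*{Selection rules}
A \emph{rule} $\Sigma$ assigns to each $K\in\K$ a nonempty compact set $\Sigma(K)\subseteq K$. It \emph{contains} the rule $\Gamma$ if $\Gamma(K)\subseteq\Sigma(K)$ for all $K$. We denote single-valued rules by $\sigma$.

\begin{definition}[Continuity from above]
A rule $\Gamma$ is continuous from above if, whenever $K_j\searrow K$ and $x_j\in\Gamma(K_j)$, every cluster point of $(x_j)$ lies in $\Gamma(K)$.
\end{definition}

For a single-valued rule, this means that $\sigma(K_j)\to\sigma(K)$.

\begin{example}
\label{ex:argmin}
By \eqref{eq:minty}, $\Sigma_G$ is continuous from above. In particular, so is the rule that picks the least-norm point.
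\end{example}

\begin{example}[Priority lists]
\label{ex:list}
Let $C_1,\dots,C_m$ be closed convex sets with $C_m=\R^n$. Let $\sigma(K)$ be the least-norm point of $K\cap C_i$, where $i$ is the first index for which this set is nonempty. If $K_j\searrow K$, then by compactness $K_j$ eventually has the same index as $K$, and $K_j\cap C_i\searrow K\cap C_i$. Hence $\sigma$ is continuous from above, although it is in general discontinuous in the Hausdorff metric. Listing the coordinate subspaces by increasing dimension selects a sparsest point of $K$.
\end{example}

\section{Reachable selections of generalized Nash equilibria}
\label{sec:main}

\subsection{Generalized Nash equilibrium problem}
Each of $N$ agents chooses a block $x_i$ of $x\in\R^n$ to minimize a cost $J_i(x)$, subject to $x\in\Omega$. The set $\Omega$ collects the local and shared constraints and is known. The costs are not known in advance. By a \emph{game} we mean a tuple $J=(J_1,\dots,J_N)$ that satisfies the following assumption.

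\begin{assumption}
\label{as:game}
Each $J_i\colon\R^n\to\R$ is continuously differentiable and convex in $x_i$. The pseudogradient $F=\col((\nabla_{x_i}J_i)_i)$ is monotone and $1$-Lipschitz continuous.
\end{assumption}

The value $1$ is a normalization. The v-GNE set is $S(J):=\Sigma_F(\Omega)\in\K$. A \emph{smooth potential game} is one in which all the costs equal the same convex $C^\infty$ function $f$, so that $S(J)=\argmin_\Omega f$.

\subsection{Equilibrium selection problem}
A \emph{measurement} is a real-valued function of the game that is continuous on smooth potential games, with respect to locally uniform convergence of $f$ and all its derivatives. Examples are a cost or a partial derivative at a given point, and a coordinate of the equilibrium of a Tikhonov-regularized game.

An \emph{algorithm} has a countable list of measurements. An \emph{oracle} for $J$ assigns, to each measurement $m$ on the list and each rational $\delta>0$, a number within $\delta$ of $m(J)$. The algorithm produces each iterate $x^{(k)}\in\Omega$ after finitely many adaptive queries $(m,\delta)$. Its memory and its computations are unrestricted. A randomized algorithm also uses a random seed, on which its queries and iterates depend measurably.

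This model covers every method whose iterates depend continuously on the game, such as the HSDM with a smooth selection function and regularized extragradient methods with preset step sizes, with or without averaging. Indeed, we can use the coordinates of the $k$-th iterate as measurements, query them with tolerance $1/k$, and project the result onto $\Omega$.

\begin{definition}
\label{def:reach}
An algorithm reaches a rule $\Sigma$ on a game $J$
\begin{enumerate}[(i)]
\item \emph{in distance} if, for every oracle, $\dist(x^{(k)},\Sigma(S(J)))\to0$ in probability;
\item \emph{pointwise} if, for every oracle, $x^{(k)}$ converges in distribution to a random point of $\Sigma(S(J))$.
\end{enumerate}
A rule is \emph{reachable}, in either sense, if one algorithm reaches it on every game.
\end{definition}

For deterministic algorithms, these are the usual notions of convergence to a set and to a point of that set.

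\subsection{Characterization and a universal algorithm}
By \eqref{eq:minty}, each evaluation of $F$ yields a half-space that contains $S(J)$. Algorithm \ref{alg:cut} intersects these half-spaces and applies a fixed rule to the result. Our main theorem says that no other algorithm can reach more rules.

\begin{algorithm}[t]
\caption{v-GNE selection via outer approximation}
\label{alg:cut}
\textbf{Initialization.} Fix a single-valued rule $\sigma$ and a dense sequence $(y_l)_{l\ge1}$ in $\Omega$. Set $K^{(0)}=\Omega$.

\textbf{Iteration $k\ge1$.}
\begin{enumerate}
\item Each agent $i$ evaluates $\nabla_{x_i}J_i$ at $y_1,\dots,y_k$. A coordinator stacks the results into vectors $\hat F_l$ with $\|\hat F_l-F(y_l)\|\le1/k$.
\item The coordinator sets
\[
K^{(k)}=\{x\in K^{(k-1)}\mid \ip{\hat F_l}{x-y_l}\le D/k\ \ \forall l\le k\}.
\]
\item The coordinator broadcasts $x^{(k)}=\sigma(K^{(k)})$.
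\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{th:main}
For every rule $\Sigma$, the following are equivalent:
\begin{enumerate}[(i)]
\item some randomized algorithm reaches $\Sigma$ in distance on every smooth potential game;
\item $\Sigma$ contains a rule $\Gamma$ that is continuous from above;
\item for some $\sigma$, Algorithm \ref{alg:cut} reaches $\Sigma$ in distance on every game.
\end{enumerate}
The equivalence also holds with ``pointwise'' in place of ``in distance'' in (i) and (iii), and with $\Gamma$ single-valued in (ii).
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

In particular, a single-valued rule is reachable if and only if it is continuous from above. Since (i) involves only potential games, the theorem also applies to selection among the minimizers of a smooth convex function.

The difficulty lies in (i)$\Rightarrow$(ii). An algorithm can behave differently on games with the same equilibrium set, so it does not define a rule by itself. We extract one by choosing the games suitably. For deterministic algorithms, the statement is as follows.

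\begin{proposition}
\label{pr:cluster}
Let a deterministic algorithm reach $\Sigma$ in distance on every smooth potential game. For each $K\in\K$, one can choose a smooth potential game with v-GNE set $K$, and an oracle for it, so that the resulting sets $\Gamma(K)$ of cluster points of $(x^{(k)})$ form a rule that is contained in $\Sigma$ and continuous from above.
\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Next, we allow exact arithmetic. An \emph{exact algorithm} may query any point and receives the germs of the costs there, hence all their existing derivatives without error. It makes finitely many queries per iterate, may be randomized, and may process the answers discontinuously, as a line search does. We consider games on $\Omega\times[0,1]$ whose last decision variable is irrelevant to the selection. That is, the iterates still lie in $\Omega$, and in Definition \ref{def:reach} the rule is applied to the projection of the v-GNE set onto $\Omega$.

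\begin{theorem}
\label{th:exact}
For games on $\Omega\times[0,1]$, a rule is reachable in distance (respectively, pointwise) by an exact algorithm if and only if it contains a rule (respectively, a single-valued rule) that is continuous from above.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
\label{rem:spare}
The spare variable cannot be dropped. On $\Omega=[0,1]$, let $\sigma([a,b])=a$ if $b-a>1/2$ and $\sigma([a,b])=b$ otherwise. This rule is not continuous from above. However, exact evaluations decide whether a given point is an equilibrium. One can thus output the right endpoint of $K^{(k)}$ until two rational equilibria more than $1/2$ apart are found, and the left endpoint afterwards.
\end{remark}

The characterization extends to schemes with $r\ge2$ nested loops, also known as towers of algorithms \cite{hansen11}. Such a scheme produces each point $x^{(k_1,\dots,k_r)}\in\Omega$ from finitely many finite-precision queries. It reaches $\Sigma$ if $\lim_{k_r}\cdots\lim_{k_1}x^{(k_1,\dots,k_r)}$ exists and lies in $\Sigma(S(J))$ for every game and oracle.

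\begin{corollary}
\label{cor:loops}
A deterministic scheme with $r\ge2$ nested loops can reach $\Sigma$ if and only if $\Sigma$ contains an $(r-1)$-fold iterated pointwise limit of single-valued rules that are continuous from above.
\end{corollary}

Theorem \ref{th:main} also explains why convergent selection methods rely on a reference point, such as the origin in least-norm selection. Property (iii) below is Nash's independence of irrelevant alternatives \cite{nash50}. It holds whenever $\sigma$ picks the best point of some preference order.

\begin{corollary}
\label{cor:trilemma}
If $\Omega$ has dimension at least two, no single-valued rule $\sigma$ has all of the following properties, although any two of them are compatible:
\begin{enumerate}[(i)]
\item $\sigma$ is reachable;
\item $\sigma(K+v)=\sigma(K)+v$ whenever $K,K+v\in\K$;
\item $\sigma(K')=\sigma(K)$ whenever $\sigma(K)\in K'\subseteq K$.
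\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollaries \ref{cor:loops} and \ref{cor:trilemma}]
See Appendix \ref{app:cor}.
\end{proof}

\section{Optimal equilibrium selection with convex and monotone criteria}
\label{sec:convex}

We now consider the rule $\Sigma_G$. The case $G=\nabla\phi$ is the problem of \cite{benenati22}, with a selection function of the primal variables. The general case is a hierarchical variational inequality \cite{samadi23,dvurechensky25,bot26}. By Example \ref{ex:argmin}, $\Sigma_G$ is always reachable in distance, so the question is whether it is reachable pointwise.

\begin{definition}
A segment $I\subseteq\Omega$ with distinct endpoints is \emph{tied} if $\Sigma_G(I)=I$. For $G=\partial\phi$, this means that $\phi$ is constant on $I$.
\end{definition}

Fix $\gamma\in(0,1)$. We pair the HSDM with the extragradient operator \cite{korpelevich76},
$\T(z):=\proj_\Omega\big(z-\gamma F(\proj_\Omega(z-\gamma F(z)))\big)$. From any $z^{(1)}\in\R^n$, let
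\begin{equation}
\begin{aligned}
x^{(k)}&=\T(z^{(k)}),\\
z^{(k+1)}&=x^{(k)}-\beta_kg^{(k)},\qquad g^{(k)}\in G(x^{(k)}),
\end{aligned}
\label{eq:hsdm}
\end{equation}
and let $\bar x^{(k)}:=\sum_{l\le k}\beta_lx^{(l)}/\sum_{l\le k}\beta_l$.

\begin{assumption}
\label{as:G}
The operator $G$ is maximally monotone with full domain. The step sizes satisfy $\beta_k>0$, $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.
\end{assumption}

\begin{theorem}
\label{th:convex}
Let Assumption \ref{as:G} hold. The rule $\Sigma_G$ is reachable pointwise if and only if
\begin{equation}
\text{every tied segment is contained in }\Sigma_G(\Omega).
\label{eq:tie}
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item If \eqref{eq:tie} holds, then in every game the averages $\bar x^{(k)}$ of \eqref{eq:hsdm} converge to a point of $\Sigma_G(S(J))$. If $G=\partial\phi$, so do the iterates $x^{(k)}$.
\item If \eqref{eq:tie} fails, there is a tied segment $K$ with the following property. For every deterministic algorithm that reaches $\Sigma_G$ in distance on all smooth potential games, there are such a game with v-GNE set $K$ and an oracle for which every point of $K$ is a cluster point of the iterates. If $G=\partial\phi$, this holds for each $K\in\K$ on which $\phi$ is constant and larger than $\min_\Omega\phi$.
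\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:convex}.
\end{proof}

Thus, whenever some algorithm converges to an optimal equilibrium in every game, so does the (averaged) HSDM. When \eqref{eq:tie} fails, an additional assumption on the game, such as those of \cite{cabot05,attouch10,dvurechensky25,bot26}, is unavoidable.

\begin{remark}
Theorems 1 and 2 of \cite{benenati22}, in the version cited, assert for smooth convex $\phi$ both that the distance to the optimal set vanishes and that the primal iterates converge to an optimal v-GNE. The second assertion cannot hold if it is read as convergence to a single point. Indeed, take $\Omega=[0,1]^2$, an inactive coupling constraint and $\phi=x_1^2$. Smooth potential games are cocoercive, the iterates of both algorithms depend continuously on the game, and \eqref{eq:tie} fails. This does not affect the assertion about the distance.
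\end{remark}

\section{Online tracking of selected equilibria}
\label{sec:tracking}

\subsection{Online equilibrium tracking problem}
Let $(J^t)_{t\ge0}$ be a path of games on $\Omega$, with pseudogradients $F^t$.

\begin{assumption}
\label{as:path}
There is a constant $C$, which need not be known, such that $\|F^t(x)-F^s(x)\|\le C|t-s|$ for all $x\in\Omega$ and $s,t\ge0$.
\end{assumption}

Given a sampling period $\tau>0$, a \emph{tracker} makes finitely many finite-precision queries about the current game at each time $\tau,2\tau,\dots$. Its action $x_\tau(t)\in\Omega$ depends only on the answers obtained before time $t$. It \emph{tracks} $\Sigma$ if
\begin{equation}
\lim_{\tau\to0}\dist\big(x_\tau(t),\Sigma(S(J^t))\big)=0\qquad\forall t>0,
\label{eq:track}
\end{equation}
for all oracles and all paths that satisfy Assumption \ref{as:path}.

\subsection{Tracking via a sliding window of cuts}
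Algorithm \ref{alg:track} keeps only the recent cuts and relaxes them to absorb the drift.

\begin{algorithm}[t]
\caption{v-GNE tracking via outer approximation}
\label{alg:track}
\textbf{Initialization.} Fix $\sigma$ and $(y_l)$ as in Algorithm \ref{alg:cut}. Set $k=\lceil\tau^{-1/2}\rceil$ and $\hat F_1=\dots=\hat F_k=0$.

\textbf{At each sampling time.}
\begin{enumerate}
\item Take the next index $l\in\{1,\dots,k\}$ in cyclic order. Replace $\hat F_l$ by the current pseudogradient at $y_l$, measured with error at most $1/k$.
\item Set $\hat K=\{x\in\Omega\mid\ip{\hat F_l}{x-y_l}\le k^{-1/2}\ \ \forall l\le k\}$.
\item Until the next sampling time, play $\sigma(\hat K)$, or any point of $\Omega$ if $\hat K=\varnothing$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{th:tracking}
A rule can be tracked in the sense of \eqref{eq:track} if and only if it contains a rule that is continuous from above. In that case, Algorithm \ref{alg:track} tracks it for some $\sigma$, with one pseudogradient evaluation per sampling time.
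\end{theorem}
\begin{proof}
See Appendix \ref{app:tracking}.
\end{proof}

The theorem needs no strong convexity and no uniform quasi-shrinking, and the selected equilibrium may jump. In exchange, \eqref{eq:track} is pointwise in time, whereas \cite{benenati22} obtains a quantitative asymptotic bound under its stronger assumptions.

\section{Illustrative example}
\label{sec:example}

Two agents draw powers $x_1,x_2\in[0,1]$ through a common line. The operator wants the equilibrium of least load $\phi(x)=x_1+x_2=\|x\|_1$. Let $K$ be the segment from $(1,0)$ to $(0,1)$, and consider the triangles
\[
\conv(K\cup\{(1-t,0)\}),\qquad \conv(K\cup\{(0,1-t)\}).
\]
Both shrink to $K$ as $t\downarrow0$. Their unique optimal points tend to $(1,0)$ and $(0,1)$, respectively. Hence no way of breaking ties is continuous from above. By Theorem \ref{th:convex}, every deterministic algorithm that always approaches the optimal set has a smooth game on which it shifts the whole load from one agent to the other and back, infinitely often.

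The operator has several remedies. Minimizing $\phi+\varepsilon\|x\|^2$ restores \eqref{eq:tie}, so the HSDM converges, to an equilibrium whose load is within $2\varepsilon$ of the optimum. The priority list $C_i=\{\phi\le i\varepsilon\}$ lets Algorithm \ref{alg:cut} converge to an equilibrium within $\varepsilon$ of the optimum. Finally, if the operator wants the fewest active agents, Example \ref{ex:list} gives convergence with no error at all.

The contrast between sparsity and its convex surrogate holds for every $\Omega\subset\R^n$ with nonempty interior and $n\ge2$. Near an interior point with no zero coordinate, $\|\cdot\|_1$ is linear and nonconstant, so \eqref{eq:tie} fails.

\section{Conclusion}
Under finite-precision measurements, continuity from above decides which equilibrium selections can be computed or tracked in monotone games. It admits discontinuous priority rules, and it excludes pointwise convergence for many convex selection functions. For the remaining convex ones, the HSDM already converges. We have not characterized the rules that exact algorithms can reach without a spare variable. Moreover, Algorithm \ref{alg:cut} establishes reachability only: it stores a growing number of cuts and must evaluate $\sigma$. Efficient methods for particular rules remain to be designed.

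\appendices

\section{Smooth games with a prescribed equilibrium set}
\label{app:games}

A polytope is \emph{rational} if its vertices are. Fix a rational polytope $P_0$ with $\Omega\subset\inter P_0$. A \emph{code} is a sequence $c=(P_1,P_2,\dots)$ of rational polytopes such that
\[
P_j\subset\inter P_{j-1},\qquad \Omega\cap\inter P_j\ne\varnothing\qquad\forall j\ge1.
\]
A \emph{prefix} is a finite, possibly empty, sequence with these properties. There are countably many prefixes. Each prefix $p$ extends to a code, and we fix one such code $c_p$. A sequence of codes converges to $c$ if its terms share longer and longer prefixes with $c$. We set $Z_c:=\bigcap_jP_j$, so that $\Omega\cap Z_c\in\K$.

\begin{lemma}
\label{le:games}
For each code $c$ there is a convex $C^\infty$ function $f_c\ge0$, with $1$-Lipschitz gradient and zero set $Z_c$, such that the following holds. If $c$ and $c'$ share their first $j\ge1$ polytopes, then $f_c-f_{c'}$ vanishes outside $P_{j-1}$, and its derivatives of orders $0,\dots,j$ are bounded by $2^{1-j}$ on $\R^n$.
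\end{lemma}

\begin{proof}
\emph{Building blocks.} Let $\rho(t)=te^{-1/t}$ for $t>0$ and $\rho(t)=0$ otherwise. This function is smooth, and it is convex because $\rho''(t)=t^{-3}e^{-1/t}$ for $t>0$. For $r\ge1$ and $t>0$, $\rho^{(r)}(t)$ is a polynomial in $1/t$ times $e^{-1/t}$. Hence $\rho^{(r)}$ is bounded, and $|\rho^{(r)}|\le C_{r,\alpha}\rho^\alpha$ for each $\alpha\in(0,1)$.

Write $P_j=\bigcap_i\{\ell_i\le0\}$ with finitely many affine $\ell_i$, and let $\psi_j=a\sum_i\rho\circ\ell_i$. Here $a>0$ is so small that $\psi_j\le1$ on $P_0$ and $\|\nabla^r\psi_j\|\le1$ on $\R^n$ for $1\le r\le j+2$. These choices depend only on $P_j$ and $j$. The function $\psi_j$ is convex and nonnegative, its zero set is $P_j$, and
\begin{equation}
\|\nabla^r\psi_j\|\le C\psi_j^\alpha,
\label{eq:flat}
\end{equation}
with $C$ depending on $\psi_j$, $r\ge1$ and $\alpha\in(0,1)$. Fix also a smooth convex $\theta$ with $\theta(u)=0$ for $u\le-1$ and $\theta(u)=u$ for $u\ge1$.

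\emph{Construction.} Let $\eta_0=1/2$. For numbers $\eta_j\in(0,\eta_{j-1}/2]$ to be chosen, define
\[
u_j:=2-\frac{2\eta_{j+1}}{\eta_j}+\psi_{j+1}-\frac{\eta_{j-1}}{\eta_j}\psi_j .
\]
Let $\Delta_j:=\eta_j\theta(u_j)$ on $P_{j-1}$ and $\Delta_j:=0$ elsewhere. Set $f_1:=\eta_0\psi_1-2\eta_1$ and $f_{j+1}:=f_j+\Delta_j$.

We first require that
\begin{equation}
\eta_{j-1}\psi_j>4\eta_j\quad\text{on }\partial P_{j-1}.
\label{eq:bdry}
\end{equation}
Then $u_j<-1$ on $\partial P_{j-1}$, so $\Delta_j$ is smooth and supported in $\inter P_{j-1}$. On its support, $-1\le u_j\le3$ and $\psi_j\le4\eta_j/\eta_{j-1}$. By \eqref{eq:flat}, we have there $\|\nabla^ru_j\|\le C\eta_j^{\alpha-1}$ for $1\le r\le j+2$. With $\alpha=1-1/(2j+4)$, the chain rule gives
\[
\|\nabla^r\Delta_j\|\le C\eta_j^{1-(j+2)(1-\alpha)}=C\eta_j^{1/2},\quad 0\le r\le j+2.
\]
The constants depend on $j$, $\psi_j$ and $\eta_{j-1}$, but not on $\eta_j$, $\eta_{j+1}$ or $\psi_{j+1}$. We can therefore choose $\eta_j$, as a function of $P_1,\dots,P_j$ only, so that \eqref{eq:bdry} holds and
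\begin{equation}
\|\nabla^r\Delta_j\|\le2^{-j-1},\qquad0\le r\le j+2.
\label{eq:small}
\end{equation}
Then $f_j$ depends only on $P_1,\dots,P_j$.

\emph{Convexity.} We claim that $f_j$ is convex and equals $\eta_{j-1}\psi_j-2\eta_j$ on $P_{j-1}$. This is clear for $j=1$. Assume it for $j$, and let $v:=\eta_j\psi_{j+1}-2\eta_{j+1}$. On $P_{j-1}$, we have $u_j=(v-f_j)/\eta_j$. The map $(s,t)\mapsto s+\eta_j\theta((t-s)/\eta_j)$ is convex, and it is nondecreasing in both arguments because $0\le\theta'\le1$. So $f_{j+1}$ is convex on $P_{j-1}$. It equals $f_j$ off the support of $\Delta_j$, hence its Hessian is positive semidefinite everywhere. On $P_j$, we have $u_j\ge1$ and thus $f_{j+1}=v$. This proves the claim.

\emph{The limit.} By \eqref{eq:small}, $f_c:=\lim_jf_j$ is smooth and convex, and $\|\nabla^2f_c\|\le\frac12+\sum_{j\ge1}2^{-j-1}=1$. The tail $f_c-f_j=\sum_{i\ge j}\Delta_i$ is supported in $\inter P_{j-1}$, and its derivatives up to order $j$ are bounded by $2^{-j}$. This gives the assertions on $f_c-f_{c'}$.

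By the claim, $f_j$ attains its minimum $-2\eta_j$ on $P_j$. Hence $f_c\ge0$, with equality on $Z_c$. By \eqref{eq:bdry}, $f_c=f_j>0$ on $\partial P_{j-1}$. The zero set of $f_c$ is convex, so it lies in every $P_{j-1}$ and equals $Z_c$.
\end{proof}

The potential game defined by $f_c$ has v-GNE set $\Omega\cap Z_c$.

\section{Results and proofs of Section \ref{sec:main}}

\subsection{Preliminary results}
Let $\mathcal P$ be the set of Borel probability measures on $\Omega$. With the weak topology, it is compact and metrizable.

\begin{lemma}
\label{le:cont}
\begin{enumerate}[(i)]
\item For every algorithm, there are oracles for the games $f_c$ such that the law of each iterate is a continuous function of $c$.
\item For every exact algorithm, there are smooth potential games on $\Omega\times[0,1]$, indexed by $c$, whose v-GNE sets project onto $\Omega\cap Z_c$ and for which the same conclusion holds.
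\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, we show that for almost every seed, each answer is locally constant in $c$. Each iterate depends on finitely many answers, so it is then locally constant too, and the claim follows by bounded convergence.

(i) By Lemma \ref{le:games}, $c\mapsto m(f_c)$ is continuous for each measurement $m$. Given $c$ and a query $(m,\delta)$, let $p$ be the shortest prefix of $c$ such that this map varies by at most $\delta$ over the codes that extend $p$. Answer $m(f_{c_p})$. This answer is valid, and it is the same for all codes that extend $p$.

(ii) Apply Appendix \ref{app:games} to $\Omega\times[0,1]$, with initial polytope $P_0\times[-1,2]$, and mark the resulting codes and prefixes with a tilde. For each $\tilde p$ and $l$, the last coordinate of the $l$-th point queried on the game $f_{c_{\tilde p}}$ is a random variable. Together, these countably many variables have countably many atoms. Choose $t^*\in(0,1)$ that is not one of them, and fix a seed for which none of the variables equals $t^*$. Almost every seed qualifies.

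Take rational intervals $[-1,2]=I_0,I_1,\dots$ with $I_j\subset\inter I_{j-1}$ and intersection $\{t^*\}$. To $c=(P_j)$ we associate the code $\tilde c=(P_j\times I_j)$, for which $Z_{\tilde c}=Z_c\times\{t^*\}$. Suppose that the first $l-1$ answers are the same for all codes that extend some prefix $\tilde p$ of $\tilde c$. Then the $l$-th query is the one made on $f_{c_{\tilde p}}$, so it lies outside $Z_{\tilde c}$, and hence outside some $P_j\times I_j$. By Lemma \ref{le:games}, the germ at that point is the same for all codes that extend a long enough prefix of $\tilde c$. Induction on $l$ completes the proof.
\end{proof}

The next lemma is the core of the argument. We call a property of $K\in\K$, or a discrete-valued function of $K$, \emph{stable} if, whenever $K_j\searrow K$, it has the same value at $K_j$ as at $K$ for all large $j$.

\begin{lemma}
\label{le:generic}
Let $M$ be a compact metric space, and let $a_1,a_2,\dots$ be continuous maps from codes to $M$. There exist codes $c^K$ with $Z_{c^K}=K$ for all $K\in\K$, open sets $U_i\subseteq M$, and families $\mathcal F_i\subseteq\K$ in which membership is stable, such that the set of cluster points of $(a_k(c^K))_k$ is
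\begin{equation}
\Lambda(K)=M\setminus\bigcup\{U_i\mid K\in\mathcal F_i\}.
\label{eq:Lambda}
\end{equation}
In particular, if $K_j\searrow K$ and $\nu_j\in\Lambda(K_j)$, then all cluster points of $(\nu_j)$ lie in $\Lambda(K)$.
\end{lemma}

\begin{proof}
Let $(U_i)_{i\ge1}$ list a countable base of $M$, with each member repeated infinitely often. Fix an enumeration of the prefixes. We say that a prefix $q$ \emph{forces} $i$ if there is $k\ge i$ such that $a_k(c)\in U_i$ for all codes $c$ that extend $q$. This notion does not involve $K$, and it passes to extensions of $q$. We say that $q$ \emph{encloses} $K$ if $K$ lies in the interior of its last polytope, which is $P_0$ for the empty prefix.

\emph{Construction.} Let $q_0(K)$ be empty. At stage $i\ge1$, a \emph{candidate} is a proper extension of $q_{i-1}(K)$ that encloses $K$ and whose last polytope lies in $K+2^{-i}\B$. Every prefix that extends or equals $q_{i-1}(K)$ and encloses $K$ can be extended to a candidate: append the convex hull of finitely many small rational cubes that meet $K$ and whose interiors cover $K$.

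If some candidate forces $i$, let $q_i(K)$ be the first that does. Otherwise, let $q_i(K)$ be the first candidate, and put $K$ in $\mathcal F_i$. In the latter case,
\begin{equation}
\text{no extension of $q_{i-1}(K)$ enclosing $K$ forces $i$.}
\label{eq:fail}
\end{equation}
The prefixes $q_i(K)$ build a code $c^K$ with $Z_{c^K}=K$, all of whose prefixes enclose $K$.

\emph{Stability.} For a fixed polytope $P$, the property $K\subset\inter P$ is stable: its truth persists under small enlargements of $K$, and its failure under all enlargements. For $P\subseteq K+2^{-i}\B$, truth persists under all enlargements and failure under small ones.

Assume that $q_{i-1}$ is stable, and let $K_j\searrow K$. Then each fixed prefix is, for large $j$, a candidate for $K_j$ if and only if it is one for $K$. Only finitely many prefixes precede $q_i(K)$ in the enumeration. If $K\notin\mathcal F_i$, it follows that $K_j\notin\mathcal F_i$ and $q_i(K_j)=q_i(K)$ for large $j$. Now let $K\in\mathcal F_i$. For large $j$, every candidate for $K_j$ extends $q_{i-1}(K)$ and encloses $K$, because $K\subseteq K_j$. By \eqref{eq:fail}, $K_j\in\mathcal F_i$, and again $q_i(K_j)=q_i(K)$ for large $j$. By induction, $q_i$ and membership in $\mathcal F_i$ are stable for all $i$.

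\emph{Cluster points.} Let $K\in\mathcal F_i$. If $a_k(c^K)\in U_i$ for some $k\ge i$, then by continuity a long prefix of $c^K$ forces $i$, contrary to \eqref{eq:fail}. So $U_i$ contains no cluster point. Conversely, let $\nu$ belong to the right-hand side of \eqref{eq:Lambda}, and let $U\ni\nu$ be a member of the base. For each of the infinitely many $i$ with $U_i=U$, we have $K\notin\mathcal F_i$, so $a_k(c^K)\in U$ for some $k\ge i$. Hence $\nu$ is a cluster point. This proves \eqref{eq:Lambda}.

Finally, if $\nu\notin\Lambda(K)$, then $\nu\in U_i$ and $K\in\mathcal F_i$ for some $i$. By stability, $\Lambda(K_j)\cap U_i=\varnothing$ for large $j$, which gives the last assertion.
\end{proof}

\subsection{Proofs of Proposition \ref{pr:cluster} and Theorems \ref{th:main} and \ref{th:exact}}
\label{app:main}

Proposition \ref{pr:cluster} follows from Lemmas \ref{le:cont}(i) and \ref{le:generic}, with $M=\Omega$, $a_k=x^{(k)}$ and $\Gamma=\Lambda$.

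\emph{Sufficiency.} Let $\Gamma$ be contained in $\Sigma$ and continuous from above, and choose $\sigma(K)\in\Gamma(K)$ for each $K$. By \eqref{eq:minty}, every $x\in S(J)$ satisfies the cuts of Algorithm \ref{alg:cut}. Conversely, a point $x\in\bigcap_kK^{(k)}$ satisfies $\ip{F(y_l)}{x-y_l}\le2D/k$ for all $k\ge l$. By density and \eqref{eq:minty}, it lies in $S(J)$. Thus $K^{(k)}\searrow S(J)$, and all cluster points of $(x^{(k)})$ lie in $\Gamma(S(J))$. This proves (ii)$\Rightarrow$(iii) in both senses, and (iii)$\Rightarrow$(i) is trivial. For Theorem \ref{th:exact}, generate the cuts in $\Omega\times[0,1]$ and apply $\sigma$ to the projection of $K^{(k)}$.

\emph{Necessity.} Take a randomized algorithm, exact or not, that reaches $\Sigma$ on all smooth potential games. Let $a_k(c)\in\mathcal P$ be the law of $x^{(k)}$ given by Lemma \ref{le:cont}, and apply Lemma \ref{le:generic} with $M=\mathcal P$. In either sense of convergence, every $\nu\in\Lambda(K)$ is supported in the closed set $\Sigma(K)$. It remains to pass from measures to points.

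\emph{1) Convergence in distance.} For $l\ge1$, partition $\Omega$ into $N_l$ Borel cells of diameter at most $2^{-l}$, and let $w_l:=2^{-l-1}/N_l$. Define
\[
H:=\{(x,\nu)\in\Omega\times\mathcal P\mid\nu(x+2^{-l}\B)\ge w_l\ \ \forall l\ge1\}.
\]
By the portmanteau theorem, the measure of a closed ball is jointly upper semicontinuous in the center and the measure, so $H$ is compact. If $(x,\nu)\in H$, then $x$ lies in the support of $\nu$. For each $\nu$, the cells of level $l$ with measure below $w_l$ have total measure at most $2^{-l-1}$. These bounds sum to $1/2$, so some $x$ lies in no such cell, and then $(x,\nu)\in H$. Therefore
\[
\Gamma(K):=\{x\mid(x,\nu)\in H\text{ for some }\nu\in\Lambda(K)\}
\]
is a rule contained in $\Sigma$. It is continuous from above by the compactness of $H$ and the last assertion of Lemma \ref{le:generic}.

\emph{2) Pointwise convergence.} Now $\Lambda(K)$ is a singleton $\{\mu_K\}$. Enumerate the pairs $(B,I)$, where $B$ is an open ball with rational center and radius, and $I$ is a finite set of indices such that $\bigcup_{i\in I}U_i$ covers the compact set $\{\nu\in\mathcal P\mid\nu(B)=0\}$. Call such a pair \emph{active} at $K$ if $K\in\mathcal F_i$ for all $i\in I$. Being active is stable. By \eqref{eq:Lambda} and compactness, $\mu_K(B)>0$ if and only if $B$ belongs to an active pair.

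Let $B_0(K)=\R^n$. Let $B_l(K)$ be the ball of the first active pair whose ball has radius at most $2^{-l}$ and closure inside $B_{l-1}(K)$. Such a pair exists, since $B_{l-1}(K)$ has positive measure and is a countable union of such balls. The balls $B_l(K)$ have exactly one common point $\sigma(K)$. It lies in the support of $\mu_K$, hence in $\Sigma(K)$. By induction, each $B_l$ is stable. So $K_j\searrow K$ implies $\|\sigma(K_j)-\sigma(K)\|\le2^{1-l}$ for large $j$, and $\sigma$ is continuous from above. \hfill$\blacksquare$

\subsection{Proofs of Corollaries \ref{cor:loops} and \ref{cor:trilemma}}
\label{app:cor}

\emph{Corollary \ref{cor:loops}.} For sufficiency, use Algorithm \ref{alg:cut} as the innermost loop. For necessity, let $M=\Omega^{\N^{r-1}}$ with the product topology, and let $a_k(c)$ be the array $(x^{(k,k_2,\dots,k_r)})_{k_2,\dots,k_r}$ obtained with the oracles of Lemma \ref{le:cont}(i). The maps $a_k$ are continuous and converge for each $c$. By Lemma \ref{le:generic}, each entry of $\lim_ka_k(c^K)$ is a function of $K$ that is continuous along $K_j\searrow K$. Projecting it onto $K$ preserves this property and yields a rule. The projection commutes with the remaining $r-1$ limits and fixes the final one, which lies in $\Sigma(K)$. \hfill$\blacksquare$

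\emph{Corollary \ref{cor:trilemma}.} Assume (ii) and (iii). Place the origin in the relative interior of $\Omega$, and consider small sets near it in a plane within the affine hull of $\Omega$. For such $K$, the point $x=\sigma(K)$ is extreme in $K$. Otherwise, $K$ contains a segment $I=[x-v,x+v]$ with $v\ne0$. Then $\sigma(I)=x$ and $\sigma(I+v)=x+v$, so (iii) gives two different values for $\sigma([x,x+v])$.

On a small circle around the origin, let $A$ be the set of $v$ with $\sigma([0,v])=0$. Since $[0,-v]=[0,v]-v$, the complement of $A$ is $-A$. The circle is connected, so $A$ is not open. Choose $v\in A$ and $v_j\notin A$ with $v_j\to v$, and let $K_j=\conv\{0,v,v_j\}$. By (iii), the vertex $\sigma(K_j)$ is neither $0$ nor $v$. Thus $\sigma(K_j)=v_j\to v$, whereas $K_j\searrow[0,v]$ and $\sigma([0,v])=0$. By Theorem \ref{th:main}, $\sigma$ is not reachable.

The least-norm point satisfies (i) and (iii). The center of the smallest ball containing $K$ lies in $K$ and is continuous in the Hausdorff metric, so it satisfies (i) and (ii). The lexicographic minimum satisfies (ii) and (iii). \hfill$\blacksquare$

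\section{Proof of Theorem \ref{th:convex}}
\label{app:convex}

Let $U>0$ bound $G$ on $\Omega$, and let $E:=\Sigma_G(\Omega)$.

\subsection{The case in which \eqref{eq:tie} fails}
We find a tied segment $K$ such that $\Gamma(K)=K$ for every rule $\Gamma$ that is contained in $\Sigma_G$ and continuous from above. Theorem \ref{th:main} then excludes pointwise reachability, and Proposition \ref{pr:cluster} gives (ii).

As $E$ is closed, some tied segment has a relative interior point outside $E$. Take this point as the origin. Choose $e\ne0$ so that $\pm e$ lie in the relative interior of the segment. Since the segment is tied, there are $g_\pm\in G(\pm e)$ with $\ip{g_\pm}{e}=0$. By \eqref{eq:minty}, there are $z\in\Omega$, $g_z\in G(z)$ and $\kappa>0$ with $\ip{g_z}{z}=-2\kappa$. For $x\in\Omega$ and $g\in G(x)$, monotonicity gives $\ip{g}{z}\le2U\|x\|-2\kappa$. Hence
\begin{equation}
\ip{g}{z}\le-\kappa\qquad\text{if }\|x\|\le\kappa/(2U).
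\label{eq:descent}
\end{equation}
Let $K=[0,\varepsilon e]$, where $\varepsilon\in(0,1/2]$ satisfies $\varepsilon\|e\|<\kappa/(2U)$ and $4\varepsilon U\|z\|<\kappa$. Fix $a\in K$, and set
\begin{equation}
a_t:=(1-t)a+tz,\qquad K_t:=\conv(K\cup\{a_t\}).
\label{eq:Kt}
\end{equation}
Then $a_t=se+tz$ with $s\in[0,\varepsilon]$. Let $g\in G(a_t)$. Monotonicity between $a_t$ and $\pm e$ yields
\[
(1-s)\ip{g}{e}\le2tU\|z\|,\qquad(1+s)\ip{g}{e}\ge-2tU\|z\|,
\]
so $|\ip{g}{e}|\le4tU\|z\|$. For small $t>0$ and all $w\in K$, \eqref{eq:descent} now gives
\[
\ip{g}{w-a_t}\ge t\,(\kappa-4\varepsilon U\|z\|)>0.
\]
Thus $\ip{g}{x-a_t}>0$ for all $x\in K_t\setminus\{a_t\}$, and $\Sigma_G(K_t)=\{a_t\}$ by \eqref{eq:minty}. As $t\downarrow0$, we have $K_t\searrow K$ and $a_t\to a$, so $a\in\Gamma(K)$.

Now let $G=\partial\phi$, and let $\phi$ equal $v>\min_\Omega\phi$ on some $K\in\K$. Take $a$ in the relative interior of $K$ and $z\in\Omega$ with $\phi(z)<v$, and define $a_t$ and $K_t$ by \eqref{eq:Kt}. Choose $g\in\partial\phi(a)$ with $\ip{g}{z-a}=\phi'(a;z-a)=:-\kappa<0$. Since $\phi$ is constant on $K$, the vector $g$ is orthogonal to $K-a$. For $w\in K$ and $\alpha\in[0,1]$, we therefore have
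\[
\phi(\alpha a_t+(1-\alpha)w)\ge v-\alpha t\kappa,
\]
while $\phi(a_t)=v-t\kappa+o(t)$. The minimizers of $\phi$ on $K_t$ thus have $\alpha\to1$ and tend to $a$. Hence $a\in\Gamma(K)$, and $\Gamma(K)=K$ because $\Gamma(K)$ is closed.

\subsection{The case in which \eqref{eq:tie} holds}
Any two distinct points of $\Sigma_G(K)$ span a tied segment. Therefore, for each $K\in\K$,
\begin{equation}
\Sigma_G(K)\text{ is a singleton, or }\Sigma_G(K)\subseteq E.
\label{eq:alt}
\end{equation}
Let $\sigma(K)$ be the least-norm point of $K\cap E$ if this set is nonempty, and the unique point of $\Sigma_G(K)$ otherwise. This rule is contained in $\Sigma_G$, and it is continuous from above by the arguments of Examples \ref{ex:argmin} and \ref{ex:list}. So $\Sigma_G$ is reachable pointwise.

We prove (i) along the classical lines of \cite{yamada05,passty79}. Write $S=S(J)$. Let $s\in S$, $z\in\R^n$, $y=\proj_\Omega(z-\gamma F(z))$ and $x=\T(z)$. The two projection inequalities and $\ip{F(y)}{s-y}\le0$ give
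\begin{align*}
\|x-s\|^2&\le\|z-s\|^2-\|z-y\|^2-\|y-x\|^2\\
&\quad+2\gamma\ip{F(z)-F(y)}{x-y}\\
&\le\|z-s\|^2-R(z),
\end{align*}
where $R(z):=(1-\gamma^2)\|z-y\|^2$ is continuous and vanishes exactly on $S$. Consequently,
\begin{multline}
\|z^{(k+1)}-s\|^2\le\|z^{(k)}-s\|^2-R(z^{(k)})\\
-2\beta_k\ip{g^{(k)}}{x^{(k)}-s}+\beta_k^2U^2.
\label{eq:fejer}
\end{multline}

\emph{Step 1.} Let $A\subseteq S$ be nonempty and compact. Suppose that a continuous $w\colon\Omega\to\R$ is positive on $S\setminus A$ and satisfies $\ip{g}{x-s}\ge w(x)$ for all $x\in\Omega$, $g\in G(x)$ and $s\in A$. We claim that $d_k:=\dist(z^{(k)},A)\to0$, and hence $\dist(x^{(k)},A)\to0$.

The points $z^{(k)}$ lie in a compact set. Fix $\varepsilon>0$, and let $Q$ be the part of that set at distance at least $\varepsilon$ from $A$. At the points of $Q$ where $R=0$, we have $w\circ\T>0$. By compactness, there are $\lambda,\delta>0$ such that $\lambda R+2w\circ\T\ge2\delta$ on $Q$. For large $k$, \eqref{eq:fejer} then shows that $d_k\ge\varepsilon$ implies $d_{k+1}^2\le d_k^2-\delta\beta_k$. Since $\sum_k\beta_k=\infty$, we have $d_k<\varepsilon$ infinitely often. Also, $d_{k+1}\le d_k+\beta_kU$ for all $k$. Hence $\limsup_kd_k\le\varepsilon$, which proves the claim.

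\emph{Step 2.} With $A=S$ and $w\equiv-UD$, Step 1 shows that all cluster points of $(x^{(k)})$ lie in $S$. As $S$ is convex, the same holds for $(\bar x^{(k)})$. For $s\in S$ and $g\in G(s)$, summing \eqref{eq:fejer} and using monotonicity gives $\limsup_k\ip{g}{\bar x^{(k)}-s}\le0$. By \eqref{eq:minty}, the cluster points of $(\bar x^{(k)})$ lie in $\Sigma_G(S)$. If $G=\partial\phi$, so do those of $(x^{(k)})$, by Step 1 with $A=\argmin_S\phi$ and $w=\phi-\min_S\phi$.

\emph{Step 3.} If $\Sigma_G(S)$ is a singleton, we are done. Otherwise, \eqref{eq:alt} and \eqref{eq:minty} give $\ip{g^{(k)}}{x^{(k)}-s}\ge0$ for every $s\in\Sigma_G(S)$. By \eqref{eq:fejer} and $\sum_k\beta_k^2<\infty$, the sequence $\|z^{(k)}-s\|$ converges. So does $\|x^{(k)}-s\|$, since $z^{(k+1)}-x^{(k)}\to0$. For $s,s'\in\Sigma_G(S)$, it follows that $\ip{x^{(k)}}{s-s'}$ converges, and hence so does $\ip{\bar x^{(k)}}{s-s'}$. Therefore neither sequence has two distinct cluster points in $\Sigma_G(S)$. \hfill$\blacksquare$

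\section{Proof of Theorem \ref{th:tracking}}
\label{app:tracking}

Suppose that $\Sigma$ can be tracked. Given a game, run the tracker on the constant path with $\tau=1/k$, and set $x^{(k)}=x_\tau(1)$. This algorithm reaches $\Sigma$ in distance, so Theorem \ref{th:main} applies.

Conversely, let $\Gamma$ be contained in $\Sigma$ and continuous from above, and choose $\sigma(K)\in\Gamma(K)$ for each $K$. Fix $t>0$, and let $\hat K_\tau$ be the set that Algorithm \ref{alg:track} uses at time $t$. For small $\tau$, all the vectors $\hat F_l$ were measured during the last $(k+1)\tau$ units of time. Hence
\[
\|\hat F_l-F^t(y_l)\|\le1/k+C(k+1)\tau=O(1/k).
\]
The slack $k^{-1/2}$ eventually exceeds $D$ times this error, so $S(J^t)\subseteq\hat K_\tau$ for small $\tau$. Both the slack and the error vanish as $\tau\to0$. Thus every cluster point $x$ of points chosen in $\hat K_\tau$ satisfies $\ip{F^t(y_l)}{x-y_l}\le0$ for all $l$, and lies in $S(J^t)$ by \eqref{eq:minty}. We conclude that $\hat K_\tau\searrow S(J^t)$, and \eqref{eq:track} follows from the continuity from above of $\Gamma$. \hfill$\blacksquare$

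\end{document}
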